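# Coresets for Separable Bregman Clustering without Curvature Assumptions: A Jensen Gap Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies coresets for Bregman clustering when the divergence is not comparable to a squared Euclidean distance. For every separable Bregman divergence and every fixed number $k$ of centers, we construct an $\varepsilon$-coreset of size $\tilde O(d^kL^{k-1}\varepsilon^{-2})$. Here $d$ is the dimension, and $L$ is a logarithmic spread which, for the usual divergences, is of the order of the number of bits per entry. The coreset preserves both the hard clustering cost and the mixture-model cost. A single coreset of this size serves all $\beta$-divergences with $\beta\in[0,2]$, including Itakura–Saito, Kullback–Leibler and squared Euclidean distance. For every fixed $k\ge2$, the exponents of $d$, $L$ and $\varepsilon$ are simultaneously optimal, already for the first two of these divergences.

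## 1 Introduction

Consider replacing points $p_1,\dots,p_n\in\mathbb R^d$ by a small weighted subset on which every choice of $k$ centers has the same clustering cost, up to a factor $1\pm\varepsilon$. Such a subset is called a *coreset*. Coresets for $k$-means are well understood. Histograms, counts and power spectra, however, are usually clustered with other Bregman divergences, such as Kullback–Leibler (KL) and Itakura–Saito (Banerjee et al., 2005).

Existing coresets for Bregman clustering assume *$\mu$-similarity*: the divergence must lie between $\mu$ and $1$ times a squared Mahalanobis distance. Their size grows at least polynomially in $1/\mu$. For KL and Itakura–Saito, $1/\mu$ can be exponential in the number of bits per entry, and for KL the assumption fails on domains that allow zero counts. Feldman, Schmidt and Sohler (2020, Section 10.4), whose construction also restricts the domain, wrote:

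> "It is an interesting open question how to remove this restriction and also how to relax the m-similarity."

We answer this question for separable divergences, which are sums of one-dimensional Bregman divergences. Without $\mu$-similarity there is no approximate triangle inequality. We use instead the fact that the Jensen gap of the function $x\mapsto D_\psi(x,c)$ does not depend on the center $c$.

Our results are as follows. The notation $\tilde O$ and $\tilde\Omega$ hides factors that depend only on $k$, and powers of $\log(ndL/\varepsilon)$.

- Every separable Bregman divergence has coresets of size $\tilde O(d^kL^{k-1}\varepsilon^{-2})$, for hard and soft clustering and for arbitrary centers (Theorem 1). For $b$-bit data and a $\mu$-similar separable divergence, $L=O(b+\log(1/\mu))$. The dependence on $1/\mu$ thus becomes polylogarithmic.
- For $b$-bit data, one coreset of size $\tilde O(d^kb^{k-1}\varepsilon^{-2})$ is valid for all $\beta$-divergences with $\beta\in[0,2]$ at once (Theorem 2). The divergence can be chosen after the data have been compressed.
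- For KL on the simplex and for Itakura–Saito, $\tilde\Omega(d^kb^{k-1}\varepsilon^{-2})$ points are necessary (Theorem 3). The same bound holds for the number of bits in any other kind of summary.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the construction, and Section 5 derives the upper bounds. Section 6 proves the lower bound. Section 7 proves the main technical lemma, with one counting argument deferred to the appendix. Section 8 lists what remains open.

## 2 Problem Setup

**Separable Bregman divergences.** For $j\in[d]$, let $\psi_j$ be continuous and strictly convex on an interval, and differentiable in its interior. Define
$$D_{\psi_j}(x,c)=\psi_j(x)-\psi_j(c)-\psi_j'(c)(x-c),\qquad D(p,c)=\sum_{j=1}^dD_{\psi_j}(p_j,c_j).$$
Data points may lie on the boundary of the domain. Centers range over the interior, and our guarantees extend by continuity to boundary centers at which $D$ is defined as a limit.

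The *$\beta$-divergence* uses in every coordinate a function $\psi_\beta$ with $\psi_\beta''(x)=x^{\beta-2}$. The cases $\beta=0,1,2$ give Itakura–Saito, generalized KL, and half the squared Euclidean distance.

**Hard and soft clustering.** Given centers $c_1,\dots,c_k$ and a positive probability vector $\pi$, the hard and soft losses of a point $p$ are
$$\min_{a\in[k]}D(p,c_a)\qquad\text{and}\qquad-\ln\sum_{a=1}^k\pi_ae^{-D(p,c_a)}.$$
When $D$ comes from an exponential family, the soft loss is the negative log-likelihood of a mixture, up to a term depending only on $p$ (Banerjee et al., 2005). The *cost* is the sum of the losses of all points.

Let $\varepsilon\in(0,1/2]$. Weights $w_1,\dots,w_n\ge0$ form an *$\varepsilon$-coreset* if the weighted cost is within a factor $1\pm\varepsilon$ of the cost, for all centers and all $\pi$. Its *size* is the number of nonzero weights.

**Jensen gaps and spread.** The Jensen gap of a convex function $g$ is
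$$J_g(x,x')=\frac{g(x)+g(x')}2-g\Big(\frac{x+x'}2\Big).$$
Adding an affine function to $g$ does not change it.

Let $X_j=\{p_{ij}:i\in[n]\}$. The *log-spread* $L$ is the least positive integer such that, for every $j$, the numbers
$$A_j(x,x')=|x-x'|\,J_{\psi_j}(x,x'),\qquad x\ne x'\in X_j,$$
are within a factor $2^L$ of one another.

We call the data *$b$-bit* if all entries are multiples of $2^{-b}$ in $[0,1]$. For such data, $\mu\le\psi_j''\le1$ implies $L\le3b+\lceil\log_2(1/\mu)\rceil$. For KL we have $(x-x')^2/8\le J_{\psi_j}(x,x')\le1$, so $L\le3b+3$ even when some entries are zero.

The following fact replaces the triangle inequality.

**Proposition 1.** *Let $g\ge0$ be convex, and let $x,x'$ lie on the same side of $x_0$. If $|x'-x_0|\le2|x-x_0|$ and $J_g(x_0,x')\le\kappa J_g(x_0,x)$, then*
$$g(x')\le(2\kappa+2)\max\{g(x_0),g(x)\}.$$

*Proof.* Let $\theta=\max\{g(x_0),g(x)\}$ and $z=(x_0+x')/2$. The point $z$ lies between $x_0$ and $x$, so $g(z)\le\theta$. Since $g\ge0$, we also have $J_g(x_0,x)\le\theta$. Hence $g(x')=2J_g(x_0,x')+2g(z)-g(x_0)\le(2\kappa+2)\theta$. ∎

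## 3 Background and Related work

**Bregman clustering.** Banerjee et al. (2005) developed hard and soft Bregman clustering. Under $\mu$-similarity, Ackermann and Blömer (2009) gave weak coresets, and Feldman et al. (2020) gave summaries made of clustering features. The closest work is that of Lucic, Bachem and Krause (2016), who obtain coresets in our sense for both objectives, of size polynomial in $d$, $k$, $1/\varepsilon$ and $1/\mu$. Their bound is preferable to ours when $1/\mu$ is small. Bachem et al. (2018) and Chhaya et al. (2020) allow an additive error. Chaudhuri and McGregor (2008) treat KL without assumptions on the data, but they give an approximation algorithm rather than a coreset.

**Projective clustering.** A Bregman divergence is an affine function of the lifted point $(p,\psi(p))$, so hard clustering resembles fitting $k$ hyperplanes. For that problem, Har-Peled (2004) showed that small coresets need not exist, and Edwards and Varadarajan (2005) showed that bounded precision restores them for the covering objective. Varadarajan and Xiao (2012) and Tukan et al. (2022) treat sums of distances. For hyperplanes, these bounds are exponential in the dimension. Our Lemma 1 uses the pivot-and-partition recursion of Edwards and Varadarajan, applied to only $k$ coordinates at a time.

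**Sparsification.** Repeated halving is a standard route from discrepancy bounds to coresets (see Karnin and Liberty, 2019). Setting aside many disjoint certificates before each sampling round goes back to Koutis and Xu (2016). Oko, Sakaue and Tanigawa (2023) sparsify directed hypergraphs by keeping certificates for each pair of vertices, and our scheme follows theirs with $k$-tuples of coordinates. We combine Maurey's empirical method with chaining, as Rudelson and Vershynin (2008) do.

**Families of losses.** Fichtl, Guzmán and Mehta (2026) use one multiplicative grid to bin forecasts for all Tsallis losses, which correspond to $\beta\in[1,2]$. The partition in Section 5.2 refines a grid of this kind.

**Lower bounds.** The Fourier reconstruction step in Section 6 follows Dwork and Yekhanin (2008). Li, Wang and Woodruff (2021) obtain $\varepsilon^{-2}$ lower bounds for sketches from Fourier analysis on a cube of dimension $O(\log(1/\varepsilon))$, as we do.

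## 4 Analysis framework

### 4.1 From divergences to tame families

For each $j$, let $\mathcal G_j$ be a family of continuous, nonnegative, convex functions on the convex hull of $X_j$, closed under multiplication by nonnegative constants. Fix $K=34$. We call the families *$\Lambda$-tame* if the following hold for every $j$.

- **(T1)** For each $x_0\in X_j$, there is a partition of $X_j$ into at most $\Lambda$ *cells* such that $g(x')\le K\max\{g(x_0),g(x)\}$ whenever $g\in\mathcal G_j$ and $x,x'$ share a cell.
- **(T2)** Two distinct members of $\mathcal G_j$ agree at no more than three points.

A *query* $q$ consists of a positive probability vector $\pi$ and functions $g_{aj}\in\mathcal G_j$ for $a\in[k]$ and $j\in[d]$. Its loss at $p$ is
$$\ell_q(p)=\Phi\big(G_1(p),\dots,G_k(p)\big),\quad\text{where}\quad G_a(p)=\sum_jg_{aj}(p_j),\quad\Phi(z)=-\ln\sum_a\pi_ae^{-z_a}.$$

Suppose that $\mathcal G_j$ contains every function $D_{\psi_j}(\cdot,c)$. Then each soft loss is the loss of a query. The hard loss is a limit: multiply all $g_{aj}$ by $\gamma$, divide the loss by $\gamma$, and let $\gamma\to\infty$. It therefore suffices to preserve the cost of every query.

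On $\mathbb R_+^k$, the function $\Phi$ is nondecreasing and concave, and it vanishes exactly at $0$. Consequently,
$$\Phi(tz)\ge t\,\Phi(z)\ \text{ for }t\in[0,1],\qquad\Phi(tz)\le t\,\Phi(z)\ \text{ for }t\ge1.\tag{1}$$

### 4.2 Skeletons

Suppose that the families are $\Lambda$-tame and that the points carry positive weights with at most $W$ distinct values. Put
$$\sigma=2(2k\Lambda)^{k-1}\min\{\Lambda,W\}.$$

**Lemma 1.** *For every nonempty set $A$ of points and every tuple $(j_1,\dots,j_k)\in[d]^k$, there is a subset of $A$ of size at most $\sigma$, called a skeleton, with the following property. For all $i\in A$ and all $g_1\in\mathcal G_{j_1},\dots,g_k\in\mathcal G_{j_k}$, the skeleton contains a point $i'$ with*
$$w_{i'}\ge w_i\qquad\text{and}\qquad g_a(p_{i'j_a})\ge g_a(p_{ij_a})/K\quad\text{for all }a\in[k].$$

*Proof.* We induct on the length of the tuple. Let $o$ be a heaviest point of $A$. For the empty tuple, take $\{o\}$.

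Otherwise, for each $a$, split $A$ according to the cell containing coordinate $j_a$, using the partition of (T1) with $x_0=p_{oj_a}$. For each nonempty part, take a skeleton for the tuple with position $a$ deleted. The skeleton of $A$ consists of $o$ and all these smaller skeletons.

Fix $i$ and $g_1,\dots,g_k$. If $i'=o$ does not work, then $Kg_a(p_{oj_a})<g_a(p_{ij_a})$ for some $a$. By (T1), every $x$ in the cell of $p_{ij_a}$ then satisfies $g_a(x)\ge g_a(p_{ij_a})/K$. So every point in the part containing $i$ meets the requirement for position $a$. The skeleton of that part contains a point meeting the other requirements.

The sizes satisfy $\sigma_0=1$ and $\sigma_k\le1+k\Lambda\sigma_{k-1}\le2k\Lambda\sigma_{k-1}$. For a tuple of length one we may instead keep, for each weight value, the points with the smallest and largest coordinate. This works by convexity, so $\sigma_1\le2\min\{\Lambda,W\}$. ∎

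### 4.3 Coresets via halving

Suppose that $m\ge2d^k\sigma$ points have positive weight. One *halving step* proceeds as follows.

1. Let $\lambda=\lfloor m/(2d^k\sigma)\rfloor$. For each tuple in $[d]^k$, repeat $\lambda$ times: compute a skeleton of the points not yet set aside, and set it aside. Let $R$ be the set of remaining points, so that $|R|\ge m/2$.
2. Draw independent uniform signs $\xi_i$ for $i\in R$. Delete the larger sign class and double the weights in the other. The points set aside keep their weights.

At most $3m/4$ points survive. The next lemma, proved in Section 7, bounds the error. Write $V=kd^k\sigma$.

**Lemma 2.** *The supremum over all queries of the relative change in cost caused by a halving step has expectation at most*
$$\eta(m)=C\sqrt{V/m}\;\ln^2(8kdm),$$
*where $C$ is an absolute constant.*

**Proposition 2.** *Let the families be $\Lambda$-tame, and take $W=1+\lceil\log_{4/3}n\rceil$. With probability at least $9/10$, repeated halving produces an $\varepsilon$-coreset for all queries of size*
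$$O\big(V\varepsilon^{-2}\log^4(V/\varepsilon)\big).$$

*Proof.* Start from unit weights and halve while the size exceeds $m^*=C'V\varepsilon^{-2}\ln^4(V/\varepsilon)$. There are fewer than $W$ steps and weights only double, so they take at most $W$ positive values.

Each step shrinks the size by a factor of at least $4/3$. For large $C'$, the expected sum of the relative errors is therefore at most
$$\sum_{t\ge0}\eta\big((4/3)^tm^*\big)=O(\eta(m^*))\le\varepsilon/20.$$
By Markov's inequality, the sum is at most $\varepsilon/2$ with probability at least $9/10$. Every cost then changes by a factor in $[1-\varepsilon/2,\,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. ∎

A step on $m$ points builds at most $m$ skeletons, each with $k^{O(k)}m$ cell lookups. The whole construction thus uses $k^{O(k)}n^2$ lookups.

## 5 Coreset bounds

### 5.1 An arbitrary separable divergence

**Theorem 1.** *For every separable Bregman divergence, any $n$ points with log-spread $L$ have an $\varepsilon$-coreset for hard and soft clustering of size*
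$$O_k\Big(\frac{d^kL^{k-1}}{\varepsilon^2}\cdot\min\{L,\log 2n\}\cdot\log^4\frac{dL}{\varepsilon}\Big).$$

*Proof.* Let $\mathcal G_j$ consist of the nonnegative functions that equal $\gamma\psi_j$ plus an affine function, with $\gamma\ge0$. The difference of two distinct members is strictly convex, strictly concave, or affine and nonzero. It has at most two zeros, which gives (T2).

For (T1), make $\{x_0\}$ a cell. Group the other values $x$ by the sign of $x-x_0$ and by $\lfloor\log_2A_j(x_0,x)\rfloor$. This gives at most $2L+3$ cells.

Both $|x-x_0|$ and $J_{\psi_j}(x_0,x)$ increase as $x$ moves away from $x_0$. Indeed, the derivative of the latter is $\frac12\big(\psi_j'(x)-\psi_j'(\frac{x_0+x}2)\big)$. Within a cell their product varies by a factor of at most $2$, and hence so does each of them. Since $J_g=\gamma J_{\psi_j}$, Proposition 1 applies with $\kappa=2$. The families are $(2L+3)$-tame, and Proposition 2 completes the proof. ∎

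### 5.2 All $\beta$-divergences at once

**Theorem 2.** *Any $n$ points with $b$-bit entries have a weighted subset of size*
$$O_k\Big(\frac{d^kb^{k-1}}{\varepsilon^2}\cdot\min\{b,\log 2n\}\cdot\log^4\frac{db}{\varepsilon}\Big)$$
*that is an $\varepsilon$-coreset for hard and soft clustering under every $\beta$-divergence with $\beta\in(0,2]$. If all entries are positive, it is also a coreset for $\beta=0$.*

*Proof.* Let $\mathcal G_j$ consist of the nonnegative functions that equal $\gamma\psi_\beta$ plus an affine function, with $\gamma\ge0$ and $\beta$ in the stated range.

The difference of two members has second derivative $\gamma x^{\beta-2}-\gamma'x^{\beta'-2}$. On $(0,\infty)$, this either vanishes identically or has at most one zero. Rolle's theorem gives (T2).

For (T1), put $x_0$ and $0$ in singleton cells. Group the other values by the sign of $x-x_0$, by $\lfloor\log_2|x-x_0|\rfloor$, and by $\lfloor\log_2x\rfloor$. The cells are intervals cut out by $O(b)$ breakpoints, so there are $O(b)$ of them. Taylor's formula gives
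$$J_{\psi_\beta}(x_0,x)=\frac{(x-x_0)^2}2\int_0^1\min\{t,1-t\}\,\big((1-t)x_0+tx\big)^{\beta-2}\,dt.$$
Replace $x$ by another value $x'$ in its cell. The factor in front grows by a factor of at most $4$. Since $x'\ge x/2$, the integrand grows by a factor of at most $2^{2-\beta}\le4$. Proposition 1 with $\kappa=16$ gives (T1), and Proposition 2 applies. ∎

The $\beta$-divergences are homogeneous and the families are closed under scaling, so Theorem 2 also covers integer counts up to $2^b$. In particular, it covers mixtures of products of Poisson distributions, with zero counts allowed and no restriction on the rates.

## 6 Lower bound

An *$\varepsilon$-summary* is a bit string from which a fixed decoder recovers the cost of every choice of centers within a factor $1\pm\varepsilon$.

**Theorem 3.** *For every $k\ge2$ there is a constant $C_k$ such that the following holds whenever $\varepsilon\le1/C_k$, $d\ge C_k\log(1/\varepsilon)$ and $b\ge C_k\log(d/\varepsilon)$. Consider hard or soft clustering in either of two settings:*

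1. *KL divergence, with points and centers in the probability simplex;*
2. *Itakura–Saito divergence, with points and centers in $[2^{-b},1]^d$.*

*There is a $b$-bit data set of at most $(db)^k\varepsilon^{-2}$ points on which every $\varepsilon$-coreset has size*
$$\Omega_k\Big(\frac{d^kb^{k-1}}{\varepsilon^2\log^{k+5}(db/\varepsilon)}\Big).$$
*The same bound holds for the worst-case length of an $\varepsilon$-summary.*

*Proof.* We build a universe of $N$ points such that a summary of any subset nearly determines that subset.

**The universe.** Let $r$ be the largest integer with $r^42^r\le10^{-4}\varepsilon^{-2}$. Let $Q$ be the least power of two that is at least $10r2^r(db)^{k+1}$, and put $h=\lfloor b/(2k\log_2Q)\rfloor$. Reserve one slack coordinate, and form $k$ disjoint classes of $d'=\lfloor(d-1)/k\rfloor$ other coordinates. Inside the first class, form $\lfloor d'/r\rfloor$ disjoint blocks of $r$ coordinates. The assumptions give $h\ge1$ and $d'\ge r$.

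A *group* consists of:

- a block $B$;
- a coordinate $j_a$ of class $a$, for each $a=2,\dots,k$;
- exponents $e_1,\dots,e_{k-1}\in[h]$, together with $e_k=kh-\sum_{a<k}e_a$.

The group contains one point for each nonempty $x\subseteq B$. This point has entry $Q^{-e_1}$ on $x$ and entry $Q^{-e_a}$ at $j_a$. Its remaining mass is on the slack coordinate. For Itakura–Saito, we then replace zeros by $2^{-b}$. All entries are $b$-bit, because $Q^{kh+2}\le2^b$. The number of points is
$$N=\lfloor d'/r\rfloor\,(d'h)^{k-1}(2^r-1)=\Omega_k\Big(\frac{d^kb^{k-1}}{\varepsilon^2\log^{k+4}(db/\varepsilon)}\Big),$$
and $N\le2^r(db)^k$.

**Isolating a group.** Fix a group, a set $y\subseteq B$ and a threshold $\theta\in[r]$. Define the vectors
$$u_1=Q^{e_1}\mathbf 1_y,\qquad u_a=\theta\,Q^{e_a}\mathbf 1_{\{j_a\}}\quad(a\ge2).$$
Before zeros are replaced, the point $x$ of this group satisfies $\min_a\langle u_a,p\rangle=\min\{|x\cap y|,\theta\}$. For a point with a different block or a different coordinate $j_a$, the minimum is zero. A point of any remaining group has some larger exponent, since the exponents have a fixed sum, so its minimum is at most $r/Q$. Replacing zeros changes each inner product by at most $rQ^{kh}2^{-b}\le r/Q$.

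We turn each vector $u=u_a$ into a center $c$.

- For KL, take $c_j\propto e^{-Qu_j}$. The normalizing constant lies in $[1,d]$, so $|D(p,c)-Q\langle u,p\rangle|\le\ln d$.
- For Itakura–Saito, take $c_j=1/(Qu_j)$ when $u_j>0$, and $c_j=1$ otherwise. Then $c\in[2^{-b},1]^d$. From $D(p,c)=\sum_j\big(p_j/c_j-\ln(p_j/c_j)-1\big)$ we get $|D(p,c)-Q\langle u,p\rangle|\le2db$.

With uniform $\pi$, the soft and hard losses differ by at most $\ln k$. In every case, the loss of a point divided by $Q$ is within $5rdb/Q\le1/(2N)$ of its ideal value. That value is $\min\{|x\cap y|,\theta\}$ inside the group and $0$ outside it.

Now take any subset of the universe as the data, and let $S$ be its part in the fixed group. Its cost divided by $Q$ is within $1/2$ of
$$F_S(y,\theta)=\sum_{x\in S}\min\{|x\cap y|,\theta\}.$$

**Reconstruction.** Suppose that two subsets have the same summary, and let $S,S'$ be their parts in the group. Their costs are within a factor $1+3\varepsilon$ of each other. For small $\varepsilon$, it follows that
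$$|F_S(y,\theta)-F_{S'}(y,\theta)|\le1+3\varepsilon r2^r\le4\varepsilon r2^r\qquad\text{for all }y,\theta.$$

Put $\gamma_\theta=2(-1)^{\theta-1}$ for $\theta<r$, and $\gamma_r=(-1)^{r-1}$. Comparing increments shows that $\sum_\theta\gamma_\theta\min\{t,\theta\}=(1-(-1)^t)/2$ for $t=0,\dots,r$. Hence
$$\sum_\theta\gamma_\theta F_S(y,\theta)=\frac12\sum_{x\in S}\big(1-(-1)^{|x\cap y|}\big).$$
As a function of $y$, this has Fourier coefficient $-\frac12\mathbf 1[x\in S]$ at each nonempty $x$. Parseval's identity gives
$$\tfrac14|S\triangle S'|\le(8\varepsilon r^22^r)^2.$$
By the choice of $r$, we get $|S\triangle S'|\le(2^r-1)/10$.

This holds in every group, so the two subsets differ in at most $N/10$ points. A Hamming ball of that radius has at most $2^{N/2}$ elements. There are therefore at least $2^{N/2}$ distinct summaries, and one of them has length $\Omega(N)$.

**From summaries to coresets.** Consider an $(\varepsilon/2)$-coreset of a subset, and one of its points. Use the query with $y=B$ and $\theta=1$ for that point's group. The point has loss at least $Q/2$, while the whole subset has cost at most $Q2^r$. So its weight is at most $2^{r+2}$.

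Rounding all weights down to multiples of $\varepsilon/2$ changes any weighted cost by at most $\varepsilon/2$ times the true cost. A coreset of size $m$ thus yields an $\varepsilon$-summary with $O((m+1)\log(N/\varepsilon))$ bits. Some subset requires $m=\Omega(N/\log(N/\varepsilon))$, and rescaling $\varepsilon$ finishes the proof. ∎

## 7 Proof of Lemma 2

We first show that the points set aside limit how much the individual coordinates of a query can matter on $R$. Each query can then be replaced by one that uses few coordinates, and there are few such queries.

Queries of cost zero keep cost zero. Fix a query $q$ whose cost before the step is $Z=\sum_iw_i\ell_q(p_i)>0$, and put $f_i=w_i\ell_q(p_i)/Z$. Then $\sum_if_i=1$, and the relative change in cost is $|\sum_{i\in R}\xi_if_i|$.

For each $a$, split $f_i$ among the coordinates by setting
$$y_{iaj}=f_i\,\frac{g_{aj}(p_{ij})}{G_a(p_i)},$$
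with $y_{iaj}=f_i/d$ when $G_a(p_i)=0$. Thus $\sum_jy_{iaj}=f_i$. Define
$$s_{aj}=\max_{i\in R}y_{iaj},\qquad\rho=\sqrt{K/\lambda},\qquad H=\ln(8kdm).$$

**Lemma 3.** *For every $a\in[k]$, we have $\sum_js_{aj}\le\rho^2$.*

*Proof.* Fix a tuple $\mathbf j=(j_1,\dots,j_k)$ and a point $i\in R$ with $f_i>0$. Let $t=\min_ay_{iaj_a}/f_i\in[0,1]$, so that $g_{aj_a}(p_{ij_a})\ge t\,G_a(p_i)$ for all $a$.

Each of the $\lambda$ skeletons for $\mathbf j$ was built from a set containing $i$. Each therefore contains a point $i'$ with $w_{i'}\ge w_i$ and
$$G_a(p_{i'})\ge g_{aj_a}(p_{i'j_a})\ge(t/K)\,G_a(p_i)\qquad\text{for all }a.$$
By (1), $f_{i'}\ge tf_i/K=\min_ay_{iaj_a}/K$.

Let $M_{\mathbf j}=\max_{i\in R}\min_ay_{iaj_a}$. All the skeletons are disjoint and the $f_i$ sum to one, so
$$\sum_{\mathbf j\in[d]^k}M_{\mathbf j}\le K/\lambda.\tag{2}$$

For nonnegative numbers, $\sum_l\min\{v,z_l\}\ge\min\{v,\sum_lz_l\}$. Fix $a$, $j$ and $i\in R$, and apply this inequality once for each position $a'\ne a$. We obtain
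$$\sum_{\mathbf j:\,j_a=j}M_{\mathbf j}\ \ge\sum_{\mathbf j:\,j_a=j}\min_{a'}y_{ia'j_{a'}}\ \ge\ \min\{y_{iaj},f_i\}=y_{iaj}.$$
Take the maximum over $i\in R$, sum over $j$, and use (2). ∎

Call a query *$t$-sparse* if at most $t$ of its functions $g_{aj}$ are nonzero. The next lemma is proved in Appendix A.

**Lemma 4.** *Consider the vectors $\big(\min\{w_i\ell_q(p_i)/Z,\,1\}\big)_{i\in R}$, where $q$ ranges over $t$-sparse queries and $Z$ over all positive numbers. They can be covered by $\exp(O((t+k)H))$ classes, each of $\ell_\infty$-diameter at most $m^{-2}$.*

*Proof of Lemma 2.* Let $\mathcal F$ be the set of vectors $(f_i)_{i\in R}$ arising from queries of positive cost. Lemma 3 gives $f_i\le\rho^2$ on $R$, so $\|f\|_2\le\rho$ for all $f\in\mathcal F$. We bound the Euclidean covering numbers $\mathcal N(\cdot)$ of $\mathcal F$.

**Sparsifying a query.** Fix $\delta\in[1/m,\rho]$ and a query $q$. Keep each pair $(a,j)$ independently with probability $\nu_{aj}=\min\{1,Hs_{aj}/\delta^2\}$. Replace $g_{aj}$ by $g_{aj}/\nu_{aj}$ if the pair is kept, and by zero otherwise. Call the resulting query $\tilde q$. By Lemma 3 and Markov's inequality, $\tilde q$ is $t$-sparse with probability at least $1/2$, where $t=2kH\rho^2/\delta^2\ge k$.

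For $i\in R$, let $Y_{ia}=\sum_{j:\,(a,j)\text{ kept}}y_{iaj}/\nu_{aj}$. Its mean is $f_i$. Its nonconstant summands lie in $[0,\delta^2/H]$, so its variance is at most $f_i\delta^2/H$. By Bernstein's inequality and a union bound, with probability at least $1-2kme^{-H}\ge3/4$,
$$|Y_{ia}-f_i|\le\sqrt{2f_i}\,\delta+\delta^2\qquad\text{for all }i\in R,\ a\in[k].$$
Fix an outcome for which both events hold.

If $f_i>0$, passing from $q$ to $\tilde q$ multiplies $G_a(p_i)$ by $Y_{ia}/f_i$. If $f_i=0$, every $G_a(p_i)$ is zero and stays zero. By monotonicity and (1), the numbers $\tilde f_i=w_i\ell_{\tilde q}(p_i)/Z$ satisfy
$$|\tilde f_i-f_i|\le\max_a|Y_{ia}-f_i|\le\sqrt{2f_i}\,\delta+\delta^2.\tag{3}$$
Since $f_i\le1$, the same bound holds for $\min\{\tilde f_i,1\}$.

**Covering.** Suppose that the sparse versions of $f,f'\in\mathcal F$ lie in the same class of Lemma 4. Put $u_i=\sqrt{f_i}+\sqrt{f_i'}$. By (3),
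$$|f_i-f_i'|\le\sqrt2\,\delta u_i+3\delta^2.$$
We also have $|f_i-f_i'|\le u_i^2$. Using the first bound when $u_i>2\delta$ and the second otherwise gives $|f_i-f_i'|\le3\delta u_i$. As $\|u\|_2\le2$, we get $\|f-f'\|_2\le6\delta$. Therefore
$$\ln\mathcal N(6\delta)=O\big(kH^2\rho^2/\delta^2\big)\qquad\text{for }\delta\in[1/m,\rho].$$

**Chaining.** Dudley's entropy bound states that, for any $\alpha\in(0,\rho]$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\in R}\xi_if_i\Big|=O\Big(\alpha\sqrt m+\int_\alpha^\rho\sqrt{\ln(2\mathcal N(\delta))}\,d\delta\Big).$$
Since $\lambda\le m/2$, we have $\rho\ge\sqrt{68/m}$, and we may take $\alpha=6/m$. The right-hand side is then $O(\sqrt k\,\rho H^2)$. Finally, $\lambda\ge m/(4d^k\sigma)$ gives $\sqrt k\,\rho=O(\sqrt{V/m})$. ∎

## 8 Discussion

For every fixed $k\ge2$, in the parameter range of Theorem 3, the worst-case coreset size for separable Bregman clustering is $d^kL^{k-1}\varepsilon^{-2}$ up to logarithmic factors. The assumption of $\mu$-similarity can thus be dropped, at the unavoidable price of a factor $d^k$ and a polynomial dependence on the number of bits.

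Three questions remain. First, we do not know whether the factor $\min\{L,\log n\}$ in Theorem 1 is ever necessary. Second, our bounds are not tight when $k$ grows. Third, our proof uses separability in an essential way. We do not know whether nonseparable divergences, such as the von Neumann divergence between density matrices, have coresets of size polynomial in the dimension and the number of bits for fixed $k$.

## Appendix A: Proof of Lemma 4

Let $M=\lceil C_0kdm^2\rceil$ for a large absolute constant $C_0$. The *code* of a number $x\ge0$ is $\min\{\lfloor Mx\rfloor/M,\,M\}$. Two numbers with the same code are either within $1/M$ of each other or both at least $M$.

Given $(q,Z)$, put $B_i=Z/w_i$. The *record* of $(q,Z)$ lists the pairs $(a,j)$ with $g_{aj}\ne0$. For all $i\in R$, all $a$ and all listed pairs, it also lists the codes of
$$B_i,\qquad\frac1{B_i},\qquad\frac{\pi_a}{B_i},\qquad\frac{\ln(1/\pi_a)}{B_i},\qquad\frac{g_{aj}(p_{ij})}{B_i},\qquad\frac{\pi_a\,g_{aj}(p_{ij})}{B_i}.$$

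### A.1 Counting records

The first four expressions involve $2k+2$ scalars, each multiplied by the fixed numbers $w_i$ or $1/w_i$. For one scalar, the codes over all $i$ are determined by its position among at most $mM^2$ fixed thresholds.

The last two expressions involve at most $2t$ members of the families $\mathcal G_j$, each evaluated at $p_{ij}$ and multiplied by $w_i$. For one member $g$, the codes are determined by at most $mM^2$ fixed tests of the form $g(x)\ge\theta$.

These tests have VC dimension at most four. Five shattered tests would have distinct values of $x$, and the two alternating sign patterns would give two distinct members that cross four times, contradicting (T2). By Sauer's lemma, each member contributes at most $(mM^2+1)^4$ possibilities.

There are at most $(kd+1)^t$ lists of pairs. Since $\ln M=O(H)$, the number of records is $\exp(O((t+k)H))$.

### A.2 Accuracy of a record

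Fix $i\in R$, and write $B=B_i$, $G_a=G_a(p_i)$ and $v=\min\{\ell_q(p_i)/B,1\}$. We show that the record determines $v$ up to $O(kd/M)$, which is at most $m^{-2}$ for large $C_0$.

The record determines whether $B\ge1$. For any sum of at most $d+1$ recorded numbers, it either determines the sum up to $(d+1)/M$ or shows that the sum is at least $M$.

**Case $B\ge1$.** Put $\tau=1/B\le1$ and $z_a=(\ln(1/\pi_a)+G_a)/B$. Then
$$v=-\tau\ln\max\Big\{\sum_ae^{-z_a/\tau},\ e^{-1/\tau}\Big\}.$$
This is $1$-Lipschitz in $z$ for the maximum norm, and $(\ln k)$-Lipschitz in $\tau$. Moving any of the $z_a$ within $[M,\infty)$ changes it by at most $\tau ke^{-(M-1)/\tau}\le k/M$. So the record determines $v$ up to $O((d+k)/M)$.

**Case $B<1$.** Put $\phi(x,y)=x(1-e^{-y/x})$ and $E_B(s)=\int_0^se^{-Bu}\,du$. Dividing the identity $1-e^{-\ell_q(p_i)}=\sum_a\pi_a(1-e^{-G_a})$ by $B$ gives
$$E_B(v)=\min\Big\{\sum_a\phi\Big(\frac{\pi_a}B,\frac{\pi_aG_a}B\Big),\ E_B(1)\Big\}.\tag{4}$$
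Since $E_B(1)\le1$, we may replace $\phi$ by $\min\{\phi,1\}$ in (4).

The function $\phi$ is nondecreasing and $1$-Lipschitz in each argument. Moving one argument within $[M,\infty)$ changes $\min\{\phi,1\}$ by at most $2/M$, because:

- if both arguments are at least $2$, then $\phi\ge\phi(2,2)>1$;
- if $x\ge M$ and $y<2$, then $y-2/M\le\phi\le y$;
- if $y\ge M$ and $x<2$, then $x-2e^{-M/2}\le\phi\le x$.

The record determines $B$ up to $1/M$, and hence determines $E_B$ on $[0,1]$ up to $1/M$. It therefore determines the right-hand side of (4) up to $O(kd/M)$. The slope of $E_B$ on $[0,1]$ is at least $1/e$, so the record also determines $v$ up to $O(kd/M)$. ∎
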